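# Smooth loadings from rough variances: identification and minimax rates in time-varying factor models

Claude

*Autonomous unpublished manuscript*

## Summary

Time-varying factor loadings are usually estimated up to an unknown time-varying transformation, which is then fixed by requiring the loadings to be eigenvectors. We determine when this convention can be dropped. Consider a fixed number of uncorrelated factors whose loadings and noise covariance have known Hölder smoothness $\beta\ge1$. The covariance function identifies the loadings, up to order and sign, if and only if no nontrivial smooth combination of two factor variances is itself smooth. For independent observations with uniformly sub-Gaussian norms, and variances that are pairwise rough of exact order $\alpha<\beta$, we obtain the minimax rate in the uniform norm, including logarithmic factors. The rate is free of the dimension and changes form at $\alpha=2\beta^2/(2\beta+1)$. It is attained using only eigendecompositions and linear systems, and requires no orthogonality, no eigengap and no vanishing noise. The upper bound covers nondegenerate diffusion variances that are independent of the innovations.

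*Some key words:* Identification through heteroskedasticity; Local stationarity; Matrix-valued function; Minimax rate; Stochastic volatility.

## 1. Introduction

Consider the $N$-dimensional factor model

$$Y_t=B(t/T)\Lambda(t/T)^{1/2}\varepsilon_t+Z_t\qquad(t=1,\dots,T).\tag{1}$$

The loading matrix $B(u)=[b_1(u)|\cdots|b_r(u)]$ has $r\ge2$ linearly independent columns of unit length, and $\Lambda(u)=\mathrm{diag}\{\lambda_1(u),\dots,\lambda_r(u)\}$ contains the factor variances. The innovation $\varepsilon_t$ has identity covariance and is uncorrelated with the noise $Z_t$, whose covariance is $\Omega(t/T)$. The covariance function is

$$\Gamma(u)=B(u)\Lambda(u)B(u)^{\rm T}+\Omega(u),\qquad u\in[0,1].\tag{2}$$

Local principal components recover $B(u)$ only after multiplication by an unknown matrix depending on $u$ (Motta et al., 2011; Su & Wang, 2017). A movement in an estimated loading may therefore be nothing more than a movement of that matrix. Motta et al. (2023) take $B$ to be orthonormal, so that its columns are eigenvectors of $B\Lambda B^{\rm T}$. Only signs and labels then remain undetermined, and their $\sqrt2$-rule selects these by smoothness; see also Chen et al. (2024). Their theory assumes twice differentiable variances with finitely many transversal crossings, and a noise covariance that is asymptotically negligible relative to the factors.

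Nothing in (1), however, makes the responses to different factors orthogonal. We ask whether smoothness can remove the whole indeterminacy, and not just its discrete part.

Suppose that $B$ and $\Omega$ have Hölder smoothness $\beta\ge1$. Theorem 1 shows that $\Gamma$ determines $B$, up to order and sign, exactly when no nontrivial combination $a_1\lambda_j+a_2\lambda_k$ with $\beta$-smooth coefficients is $\beta$-smooth. If the variances are as smooth as the loadings, a restriction such as orthonormality is thus indispensable. If they are sufficiently rough, none is needed.

Our main result, Theorem 3, gives the statistical cost of this identification. Let the observations be independent with uniformly sub-Gaussian norms. Let the variances fluctuate by about $x^\alpha$ over intervals of length $x$, no two of them collinearly, where $0<\alpha<\beta$. Conditions 1 and 2 make this precise. The minimax rate for estimating $B$ uniformly on $[0,1]$ is then

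$$\delta_T=\max\left\{\Big(\frac{\log T}{T}\Big)^{1/\nu_1},\Big(\frac{\log T}{T^2}\Big)^{1/\nu_2}\right\},\qquad \nu_1=\frac1\beta+\frac{2\beta}{\beta-\alpha},\quad \nu_2=\frac1\beta+\frac{2\beta+2\alpha+1}{\beta-\alpha}.\tag{3}$$

The variances may cross infinitely often, and $\Omega$ may be nondiagonal and as large as the common component.

The exponents have a simple interpretation. Tilting $b_1$ towards $b_2$ by an angle $\delta$ requires a window of length $h=\delta^{1/\beta}$, and adds about $\delta\lambda_1$ to a cross-covariance. A smooth tilt of $b_2$ can cancel this change at all scales above the solution $x$ of $\delta x^\alpha=x^\beta$. What survives has size $x^\beta$, and the balance $Thx^{2\beta}=\log T$ gives $\nu_1$. When $\alpha>2\beta^2/(2\beta+1)$, the individual fluctuations at scale $x$ lie below the sampling noise. Only their aggregate energy is then informative, and the second term in (3) dominates.

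Identification of constant loadings through heteroskedasticity is well established (Pham & Cardoso, 2001; Sentana & Fiorentini, 2001; Rigobon, 2003; Lewis, 2021); Bachoc et al. (2022) give large-sample theory. The idea that loadings may move, provided the variances move faster, is not new either. It is suggested by Lewis (2021), and is used with regime-switching loadings by Camehl & Woźniak (2023) and with blockwise mixing by Koldovský et al. (2022). Similarly, a rough exposure can identify a constant regression slope under smooth spatial confounding (Paciorek, 2010; Guan et al., 2023; Datta & Stein, 2025). To our knowledge, neither a necessary and sufficient identification condition nor a minimax rate has been available for nonparametric, nonorthogonal loadings in (2).

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and put $B^+=(B^{\rm T}B)^{-1}B^{\rm T}$, $P_j=b_jb_j^{\rm T}$ and $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the sum of the uniform norms of $f,\dots,f^{(m)}$ and the Hölder seminorm of $f^{(m)}$ with exponent $\beta-m$. The class $\mathcal C^\beta$ consists of the functions for which this norm is finite. For an interval $I$, $\|f\|_I^2=|I|^{-1}\int_I\|f\|^2$, with inner product $\langle\cdot,\cdot\rangle_I$. All proofs are in the Supplementary Material below.

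## 2. Identification and nonparametric estimation

### 2.1. When smoothness identifies the loadings

A *representation* of $\Gamma$ is a triple $(B,\Lambda,\Omega)$ satisfying (2) in which $B\in\mathcal C^\beta$ has $r$ independent unit columns at every $u$, the $\lambda_j$ are positive and bounded away from zero and infinity, and $\Omega\in\mathcal C^\beta$ is positive semidefinite. Two loading matrices are *equivalent* if they differ by a signed permutation of the columns.

We call a pair $j\ne k$ *tied at* $u_0$ if there are $a_1,a_2\in\mathcal C^\beta$, not both zero at $u_0$, such that $a_1\lambda_j+a_2\lambda_k\in\mathcal C^\beta$. This is a local property, since the coefficients can be multiplied by a cut-off function.

**Theorem 1.** *Let $(B,\Lambda,\Omega)$ be a representation of $\Gamma$, and let $u_0\in[0,1]$.*

(i) *If no pair is tied at $u_0$, then $\tilde B(u_0)$ is equivalent to $B(u_0)$ for every representation $(\tilde B,\tilde\Lambda,\tilde\Omega)$. If no pair is tied anywhere, one signed permutation serves for all $u_0$.*

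(ii) *If some pair is tied at $u_0$, there are uncountably many representations whose loadings at $u_0$ are mutually inequivalent.*

(iii) *Among representations with a given $\Omega$, statements* (i) *and* (ii) *hold with 'tied at $u_0$' replaced by '$\lambda_j/\lambda_k$ is $\mathcal C^\beta$ near $u_0$'.*

A spectral decomposition of $B\Lambda B^{\rm T}$ with $\mathcal C^\beta$ eigenvectors gives a representation with the same $\Omega$. Part (iii) therefore has the following consequence.

**Corollary 1.** *Suppose that no ratio $\lambda_j/\lambda_k$, $j\neq k$, is $\mathcal C^\beta$ on any interval. Then the range of $B\Lambda B^{\rm T}$ has a $\mathcal C^\beta$ orthonormal eigenbasis if and only if $B$ is orthonormal.*

With such variances and oblique loadings, no choice of signs and labels produces smooth eigenvectors, although the loadings themselves are smooth.

### 2.2. Estimating the smooth loadings

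For a square matrix $X$ and a symmetric matrix $S$, let

$$[X,S]=XS-SX^{\rm T}.$$

If every $b_j(u)$ is an eigenvector of $X(u)$, then $[X,\Gamma]=[X,\Omega]$ and the rough variances drop out. We therefore seek a smooth $X$ for which $[X,\Gamma]$ has no fine-scale component. This requirement is linear in $X$. Cai & Liu (2017) use the corresponding equation for constant matrices in joint block diagonalization.

Choose dyadic lengths $x<h$ and a power of two $M$. Divide the unit interval into *windows* of length $h$ and *cells* of length $x$. Let $\mathcal P_x$ be the $L^2$-projection onto the functions that are polynomials of degree at most $3m$ on each cell. Our high-pass filter, applied entrywise, is

$$H=\mathcal P_{x/M}-\mathcal P_x.$$

It is the orthogonal projection onto a band of the multiwavelets of Alpert (1993), and acts separately on each cell.

Let $t_1(u)$ and $t_2(u)$ be the odd and even indices nearest to $Tu$, among those for which $t/T$ lies in the same half-open cell as $u$. Put $S_\iota(u)=Y_{t_\iota(u)}Y_{t_\iota(u)}^{\rm T}$ for $\iota=1,2$. On a window $I$, define

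$$q(X,X')=\big\langle H[X,S_1],\,H[X',S_2]\big\rangle_I .\tag{4}$$

Using two subsamples removes the bias that squared sampling noise would cause. Steps 1–4 are carried out on each window.

*Step 1.* Let $\Psi$ be the symmetric part of $h^{-1}\int_I(HS_1)(HS_2)$, and let the $N\times r$ matrix $V$ contain its $r$ leading orthonormal eigenvectors. For an $N\times r$ matrix function $A$, put $q_V(A)=q(AV^{\rm T},AV^{\rm T})$.

*Step 2.* Restrict the quadratic form $q_V$ to constant matrices. Let $E_1,\dots,E_r$ be orthonormal eigenvectors for its $r$ smallest eigenvalues, and let $\mathcal E$ be their span. Among the matrices $\sum_l s^{l-1}E_l$ $(s=1,\dots,r^3)$, choose $E$ to maximize the smallest distance between the $r+1$ numbers consisting of zero and the eigenvalues of $V^{\rm T}E$.

*Step 3.* Let $\hat A$ minimize $q_V(A)$ over polynomials of degree at most $m$ such that $A(u)-E$ is orthogonal to $\mathcal E$ for all $u$. This requires solving one linear system.

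*Step 4.* Let $g_1(u),\dots,g_r(u)$ be eigenvectors of $V^{\rm T}\hat A(u)$, ordered by eigenvalue and continuous on $I$. Put $\hat b_j=\hat Ag_j/\|\hat Ag_j\|$.

*Step 5.* Join the windows from left to right. At each common endpoint, match every new column to the old column with which it has the largest absolute inner product. Following Motta et al. (2023), reverse its sign if their distance exceeds $\sqrt2$.

Call the resulting piecewise smooth estimator $\hat B$. If a step is undefined, $\hat B$ is arbitrary. The eigenvalues in Step 4 are artificial and have been separated in Step 2, so crossings of the $\lambda_j$ never need to be located.

## 3. Asymptotic estimation theory

### 3.1. Conditions

Fix $\beta\ge1$, $0<\alpha<\beta$, $r\ge2$ and $K\ge8$. The dimension $N\ge r$ is arbitrary and may depend on $T$.

*Condition 1.* (i) We have $\|B\|_\beta\le K$ and $\|\Omega\|_\beta\le K$. The smallest singular value of $B(u)$ is at least $1/K$. The $\lambda_j$ are continuous, with values in $[1/K,K]$.

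(ii) The $Y_t$ are independent and centred, with covariance $\Gamma(t/T)$ and $E\exp(\|Y_t\|^2/K)\le2$.

For a closed interval $J$, let $\mathrm{osc}(f;J)$ be the uniform distance on $J$ from $f$ to the polynomials of degree at most $m$. A *run at scale* $x$ is a union of at least $\log^2(1/x)$ consecutive cells of length $x$.

*Condition 2.* For every dyadic $x\le1/K$ and every run $I$ at scale $x$:

(i) for each $j$, the mean of $\mathrm{osc}(\lambda_j;J)^2$ over the cells $J\subset I$ is at most $K^2x^{2\alpha}$;

(ii) $\|(1-\mathcal P_x)(a_1\lambda_j+a_2\lambda_k)\|_I\ge x^\alpha/K$ for all $j\ne k$ and all constants with $a_1^2+a_2^2=1$.

Condition 1 bounds the total variance. For a large panel with pervasive factors, it applies to the data divided by $\sqrt N$. Condition 2 says that every variance has exact roughness $\alpha$ and that no two fluctuate collinearly. Averaging over runs allows the exceptional cells that occur in random paths; see § 4.

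Let $\mathcal M$ be the class of models satisfying both conditions. Our loss is

$$d(\hat B,B)=\min_Q\sup_{0\le u\le1}\|\hat B(u)-B(u)Q\|,$$

where $Q$ ranges over signed permutation matrices that do not depend on $u$.

### 3.2. The minimax rate

**Theorem 2.** *There are positive constants $c,C,M_0,T_0$, depending only on $(\alpha,\beta,r,K)$, with the following property. Let $T\ge T_0$, $M_0\le M\le\log T$ and $T^{-1/(2\beta)}\le x\le h/\log^{10}T$, and suppose that*

$$\eta=h^\beta+x^{\beta-\alpha}+\frac1{x^\alpha}\Big(\frac{\log T}{Th}\Big)^{1/2}+\frac1{x^{2\alpha}}\Big(\frac{M\log T}{T^2hx}\Big)^{1/2}\le c.\tag{5}$$

*Then $\mathrm{pr}\{d(\hat B,B)>C\eta\}\le1/T$ for every model in $\mathcal M$.*

**Theorem 3.** *Let $\delta_T$ be given by* (3).

(i) *Take $h\asymp\delta_T^{1/\beta}$, $x\asymp\delta_T^{1/(\beta-\alpha)}$ and a fixed $M\ge M_0$. There is a constant $C$, independent of $N$, such that for all large $T$*

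$$\sup_{\mathcal M}\mathrm{pr}\{d(\hat B,B)>C\delta_T\}\le1/T.$$

(ii) *There are $K_0$ and $c>0$, depending only on $(\alpha,\beta,r)$, such that for $K\ge K_0$*

$$\inf_{\tilde B}\sup_{\mathcal M}\mathrm{pr}\{d(\tilde B,B)\ge c\delta_T\}\to1,$$

*where the infimum is over all estimators. This remains true if the data are known to be Gaussian with $\Omega=0$.*

For $\alpha\le2\beta^2/(2\beta+1)$, the rate is

$$\delta_T=(T^{-1}\log T)^{\beta(\beta-\alpha)/(2\beta^2+\beta-\alpha)}.$$

As $\alpha\downarrow0$, the exponent tends to the classical $\beta/(2\beta+1)$. As $\alpha\uparrow\beta$, both exponents in (3) tend to zero, in agreement with Theorem 1. Since the lower bound holds without noise, an unknown smooth noise covariance has no effect on the rate.

### 3.3. Unknown roughness and serial dependence

The values of $\alpha$ and $r$ can be estimated. Compute $\Psi$ on the first window, with preliminary lengths $x_1\asymp T^{-1/(2\beta+2)}$ and $h_1\asymp x_1^{1/2}$, and let $\psi$ be its largest eigenvalue. Put $\hat\alpha=\log\psi/(2\log x_1)$, and let $\hat r$ be the number of eigenvalues exceeding $\psi/\log T$.

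**Corollary 2.** *For known $\beta$ and fixed $M\ge M_0$, Theorem* 3(i) *holds for the estimator computed with $\hat\alpha$ and $\hat r$, with $O(1/T)$ in place of $1/T$.*

Independence can be relaxed at a logarithmic cost. Suppose that $(Y_t)$ is absolutely regular, with coefficients decaying geometrically and uniformly in $T$. Keep every $\lceil C\log T\rceil$th observation. For large $C$, the retained sample is within $1/T$ in total variation of an independent sample with the same marginals. Our upper bound uses only the equal spacing of the design, so it holds with $T/\log T$ in place of $T$, with probability tending to one.

## 4. Application to stochastic volatility

Let $\lambda=(\lambda_1,\dots,\lambda_r)^{\rm T}$ be a positive Itô process on $[0,1]$,

$$d\lambda(u)=\mu(u)\,du+\sigma(u)\,d\mathcal W(u),\tag{6}$$

where $\mathcal W$ is a vector Brownian motion and $\mu,\sigma$ are continuous and adapted. Assume that every $2\times2$ principal submatrix of $\sigma(u)\sigma(u)^{\rm T}$ is positive definite for all $u$. Examples are log-variances following Brownian motions or Ornstein–Uhlenbeck processes whose driving noises are not perfectly correlated.

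**Proposition 1.** *Almost surely, the process* (6) *satisfies Condition* 2 *with $\alpha=1/2$ and a finite random $K$.*

*Suppose also that $B$ and $\Omega$ satisfy Condition* 1(i)*. Let the pairs $(\varepsilon_t,Z_t)$ in* (1) *be centred, independent over $t$ and independent of $\lambda$, with uniformly sub-Gaussian norms. Take $x$ and $h$ as in Theorem* 3 *with $\alpha=1/2$, and let $M$ be the largest power of two not exceeding $\log T$. Then*

$$d(\hat B,B)=O_p\big\{(T^{-1}\log T)^{\beta(2\beta-1)/(4\beta^2+2\beta-1)}\big\}.$$

For $\beta=2$ the exponent is $6/19$, compared with $2/5$ for a curve observed directly in noise. Proposition 1 is an upper bound only. The lower bound in Theorem 3 concerns the least favourable variance paths, and we do not claim optimality under the law of (6).

## Supplementary material

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $N$ or $T$. In §§ S2–S4 they depend only on $(\alpha,\beta,r,K)$.

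### S1. Two identities and the proof of Theorem 1

Given $X$, write $XB=B\Theta+R$, where $\Theta=B^+XB$ and $R=(\mathrm I-BB^+)XB$. For every diagonal $W$,

$$B^+[X,BWB^{\rm T}]B^{+\rm T}=\Theta W-W\Theta^{\rm T},\qquad(\mathrm I-BB^+)[X,BWB^{\rm T}]B^{+\rm T}=RW.\tag{S1}$$

Next, for small $a_1,a_2$, put

$$\tilde b_1=\frac{b_1+a_1b_2}{n_1},\quad\tilde b_2=\frac{b_2+a_2b_1}{n_2},\quad\tilde\lambda_1=n_1^2\frac{\lambda_1-a_2^2\lambda_2}{1-a_1^2a_2^2},\quad\tilde\lambda_2=n_2^2\frac{\lambda_2-a_1^2\lambda_1}{1-a_1^2a_2^2}.\tag{S2}$$

Here $n_1,n_2$ normalize the columns, and the other columns and variances are unchanged. Expanding gives

$$\tilde B\tilde\Lambda\tilde B^{\rm T}=B\Lambda B^{\rm T}+\frac{a_1\lambda_1+a_2\lambda_2}{1+a_1a_2}\,(b_1b_2^{\rm T}+b_2b_1^{\rm T}).\tag{S3}$$

*Proof of* (i). Let $X=\tilde B\,\mathrm{diag}(1,\dots,r)\tilde B^+$, which is in $\mathcal C^\beta$. Since $[X,\tilde B\tilde\Lambda\tilde B^{\rm T}]=0$, we have $[X,B\Lambda B^{\rm T}]=[X,\tilde\Omega-\Omega]\in\mathcal C^\beta$. By (S1), all the functions $\Theta_{jk}\lambda_k-\Theta_{kj}\lambda_j$ and $R_{ij}\lambda_j$ are in $\mathcal C^\beta$. As there are no ties, $\Theta(u_0)$ is diagonal and $R(u_0)=0$. Thus each $b_j(u_0)$ is an eigenvector of $X(u_0)$.

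Moreover,

$$(\mathrm I-\tilde B\tilde B^+)B\Lambda=(\mathrm I-\tilde B\tilde B^+)(\tilde\Omega-\Omega)B^{+\rm T}\in\mathcal C^\beta,$$

so the same reasoning places $b_j(u_0)$ in the range of $\tilde B(u_0)$. The unit eigenvectors of $X$ in that range are the $\pm\tilde b_k$. The $b_j$ are independent, so equivalence follows. If this holds everywhere, $B^+\tilde B$ is continuous with values in a finite set, and hence constant.

*Proof of* (ii). Let $(1,2)$ be tied, with coefficients $a_1,a_2$. Subtract a small constant $c>0$ from $\lambda_1$ and $\lambda_2$, and add $c(P_1+P_2)$ to $\Omega$. This preserves both $\Gamma$ and the tie. Now apply (S2) with $(\epsilon a_1,\epsilon a_2)$, and subtract the last term of (S3) from the noise covariance. That term is in $\mathcal C^\beta$, and for small $\epsilon$ it is dominated by $c(P_1+P_2)$. We obtain a representation for every small $\epsilon$, and distinct values give inequivalent loadings at $u_0$.

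*Proof of* (iii). If $\tilde\Omega=\Omega$, the functions shown to be smooth in (i) vanish. Hence $R=0$, the two ranges agree, and $\Theta_{jk}\lambda_k=\Theta_{kj}\lambda_j$. A nonzero off-diagonal entry of $\Theta(u_0)$ would make $\lambda_j/\lambda_k$ of class $\mathcal C^\beta$ near $u_0$. For the converse, apply (S2) with $a_1$ a small multiple of a cut-off function at $u_0$ and $a_2=-a_1\lambda_1/\lambda_2$. The last term of (S3) is then zero. ∎

### S2. The high-pass filter

Throughout §§ S2–S4, the hypotheses of Theorem 2 hold. Put $\gamma=x^\alpha$, $\alpha_1=\min(\alpha,1)$ and $\Gamma_\iota(u)=\Gamma\{t_\iota(u)/T\}$. We have $|t_\iota(u)/T-u|\le2/T$.

**Lemma 1.** (a) *Let $J$ be a cell, $f$ a $\mathcal C^\beta$ function, and $p$ a scalar polynomial of degree at most $m$ with $\sup_J|p|\le1$. Then*

$$\|H(pf\lambda_j)\|_J\lesssim\sup_J\|f\|\,\mathrm{osc}(\lambda_j;J)+\|f\|_\beta x^\beta,\qquad\|H(pf)\|_J\lesssim\|f\|_\beta x^\beta.$$

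*In particular, $\|H(p\Gamma)\|_J\lesssim o_J:=x^\beta+\sum_j\mathrm{osc}(\lambda_j;J)$. The root mean square of $o_J$ over any run is $O(\gamma)$, and $\max_Jo_J\lesssim\gamma\log T$.*

(b) *On every run $I'$ at scale $x$, $\|H(a_1\lambda_j+a_2\lambda_k)\|_{I'}\asymp\gamma$ for $j\ne k$ and $a_1^2+a_2^2=1$.*

(c) *If $|u-v|\le2/T$, then $|\lambda_j(u)-\lambda_j(v)|\lesssim\gamma T^{-\alpha_1/2}\log^2T$. The same bound holds for $\sup\|\Gamma_\iota-\Gamma\|$.*

*Proof.* (a) Let $p_J$ attain $\mathrm{osc}(\lambda_j;J)$, so that $|p_J|\le2K$ on $J$. Let $f_J$ be a Taylor polynomial of $f$ of degree $m$ on $J$. The projection $H$ annihilates $pf_Jp_J$ and $pf_J$, and

$$f\lambda_j-f_Jp_J=f(\lambda_j-p_J)+(f-f_J)p_J.$$

This gives the displayed bounds. The claims about $o_J$ follow from Condition 2(i), because every cell lies in a run of $\lceil\log^2(1/x)\rceil$ cells.

(b) The upper bound follows from (a). For the lower bound, note that a run at scale $x$ is also a run at scale $x/M$. Indeed, $\log(1/x)\ge2$ and $(1+\tfrac12\log M)^2\le M$. With $f=a_1\lambda_j+a_2\lambda_k$, it follows that

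$$\|Hf\|_{I'}^2=\|(1-\mathcal P_x)f\|_{I'}^2-\|(1-\mathcal P_{x/M})f\|_{I'}^2\ge(K^{-2}-2K^2M^{-2\alpha})\gamma^2.$$

It suffices to take $M_0=(4K^4)^{1/(2\alpha)}$.

(c) On a dyadic interval of length $y\le1/K$, we have $\mathrm{osc}(\lambda_j;J)\lesssim y^\alpha\log(1/y)$. The approximating polynomials on $J$ and on either half of $J$ therefore differ by the same order on that half. By Markov's polynomial inequality, their derivatives differ there by $O\{y^{\alpha-1}\log(1/y)\}$.

Summing over scales down to $y\in[2/T,4/T)$ gives $|p_J'|\lesssim T^{1-\alpha_1}\log^2T$ at that scale. The points $u,v$ lie in the same or adjacent intervals, so $|\lambda_j(u)-\lambda_j(v)|\lesssim T^{-\alpha_1}\log^2T$. Finally, $\gamma\ge T^{-\alpha/(2\beta)}\ge T^{-\alpha_1/2}$, and $B$ and $\Omega$ are Lipschitz. ∎

### S3. Concentration

On a window $I$ with left endpoint $u_0$, put $z=(u-u_0)/h$ and $|X|=\sup_I\|X\|$. For polynomials of degree at most $m$, the norm $|X|$ is equivalent both to $\|X\|_I$ and to the norm of the coefficients in powers of $z$. The constants depend only on $m$.

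**Lemma 2.** *With probability at least $1-1/T$, the following bounds hold on all windows and for all $N\times N$ polynomials $X,X'$ of degree at most $m$:*

$$\|\Psi-E\Psi\|\lesssim\eta\gamma^2,\qquad\big|q(X,X')-\langle H[X,\Gamma_1],H[X',\Gamma_2]\rangle_I\big|\lesssim\eta\gamma^2|X||X'|.$$

*Proof.* For symmetric $W,W'$ and constant $X,X'$,

$$\langle[X,W],[X',W']\rangle=2\,\mathrm{tr}(WW'X'^{\rm T}X)-2\,\mathrm{tr}(XWX'W').$$

This is a linear functional, of norm $O(\|X\|\|X'\|)$, of $\Phi(W,W')=(W\otimes W',WW')$. The map $\Phi$ is bilinear, takes values in a Euclidean space, and satisfies $\|\Phi(W,W')\|\le\sqrt2\|W\|\|W'\|$.

For $i,i'\le m$, define

$$U_J=x^{-1}\int_J\Phi\{H(z^iS_1),H(z^{i'}S_2)\}.$$

These variables are independent over the $k=h/x$ cells of $I$. Since $S_1$ and $S_2$ are independent, it suffices to show that $k^{-1}\sum_J(U_J-EU_J)$ is $O(\eta\gamma^2)$ with the stated probability.

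We use the following case of Pinelis (1994, Theorem 4.1). For independent centred elements $\xi_t$ of a Hilbert space and $\ell\ge2$,

$$\Big\|\sum_t\xi_t\Big\|_{L^\ell}\le C\Big\{\Big(\ell\sum_tE\|\xi_t\|^2\Big)^{1/2}+\ell\,\big\|\max_t\|\xi_t\|\big\|_{L^\ell}\Big\},\tag{S4}$$

where $C$ is universal. Take $\ell=3\log T$. A maximum over at most $T$ terms then increases the largest $L^\ell$-norm by only a constant factor.

Let $n=Tx$ and $\Xi_t=Y_tY_t^{\rm T}-\Gamma(t/T)$. Condition 1 gives $E\|\Xi_t\|^2\lesssim1$ and $\|\Xi_t\|_{L^\ell}\lesssim\ell$. On $J$, write

$$H(z^iS_1)=a+\xi,\qquad a=H(z^i\Gamma_1),\qquad\xi=\sum_{t\text{ odd}}\Xi_tH\chi_t,\qquad\chi_t=z^i1\{t_1(\cdot)=t\}.$$

Define $a',\xi',\chi'_t$ similarly for the even indices. The $\chi_t$ have disjoint supports and $\|\chi_t\|_J^2\le3/n$. The rank of $H$ on $J$ is at most $(3m+1)M$. Bessel's inequality therefore gives

$$\sum_t\Big\|x^{-1}\!\int_Ja'\chi_t\Big\|^2\lesssim\frac{\|a'\|_J^2}n,\qquad\sum_t\|H\chi_t\|_J^2\lesssim\frac Mn,\qquad\sum_{s,t}\langle H\chi_s,H\chi'_t\rangle_J^2\lesssim\frac M{n^2}.$$

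Now $U_J-EU_J$ is the cell average of $\Phi(\xi,a')+\Phi(a,\xi')+\Phi(\xi,\xi')$. Expanding each term in the $\Xi_t$ gives a sum of orthogonal random elements. Using $Ha=a$ and $Ha'=a'$, we obtain

$$E\|U_J-EU_J\|^2\lesssim(\|a\|_J^2+\|a'\|_J^2)/n+M/n^2.$$

By Lemma 1, the mean of this bound over the cells is $O(\gamma^2/n+M/n^2)$.

By (S4), $\|\xi\|_J$ and $\|\xi'\|_J$ have $L^\ell$-norms $O\{\ell^2(M/n)^{1/2}\}$, and they are independent. Also $\|a\|_J+\|a'\|_J\lesssim\gamma\ell$. Hence

$$\|U_J-EU_J\|_{L^\ell}\lesssim\gamma\ell^3(M/n)^{1/2}+\ell^4M/n.$$

Apply (S4) to the sum over cells. Since $k\gtrsim\ell^{10}$ and $M\le\ell$, its second term is bounded by a multiple of our bound for the first. Thus

$$\Big\|k^{-1}\sum_J(U_J-EU_J)\Big\|_{L^\ell}\lesssim\gamma\Big(\frac\ell{kn}\Big)^{1/2}+\Big(\frac{M\ell}{kn^2}\Big)^{1/2}\lesssim\eta\gamma^2.$$

Markov's inequality gives an exceptional probability of at most $e^{-\ell}=T^{-3}$. A union bound over the windows and the pairs $(i,i')$ completes the proof. ∎

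### S4. Proofs of the upper bounds

*Proof of Theorem 2.* We work on the event of Lemma 2, so the rest of the argument is deterministic. Put

$$\tau=\eta+h+(x/h+T^{-\alpha_1/2})\log^2T.$$

This is as small as we please when $c$ is small and $T_0$ is large.

Fix a window $I$, and let $B_0=B(u_0)$ and $F=B_0(H\Lambda)B_0^{\rm T}$. By Lemma 1(b), $\|F\|_I\lesssim\gamma$. Parts (a) and (c), with $f=P_j-P_j(u_0)$ and $f=\Omega$, give

$$\|H\Gamma-F\|_I+\|H\Gamma_\iota-F\|_I\lesssim\tau\gamma.\tag{S5}$$

Divide $I$ into equal runs, each containing between $\log^2T$ and $2\log^2T$ cells. For a polynomial $X$ of degree at most $m$, let $\bar X$ be the step function obtained by freezing $X$ at the left end of each run. Then $|X-\bar X|\lesssim\tau|X|$. Decompose

$$H[X,\Gamma_\iota]=[\bar X,H\Gamma]+H[X-\bar X,\Gamma]+H[X,\Gamma_\iota-\Gamma].$$

The last two terms have $\|\cdot\|_I$-norm $O(\tau\gamma|X|)$, by Lemma 1(a) and (c) respectively. Together with (S5) and Lemma 2, this yields

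$$\|H[X,\Gamma_\iota]\|_I\lesssim\gamma|X|,\qquad q(X,X)=\|[\bar X,F]\|_I^2+O(\tau\gamma^2|X|^2).\tag{S6}$$

*Analysis of Step 1.* By (S5) and Lemma 2, $\Psi$ is within $O(\tau\gamma^2)$ of

$$h^{-1}\int_IF^2=B_0\Big\{h^{-1}\int_I(H\Lambda)B_0^{\rm T}B_0(H\Lambda)\Big\}B_0^{\rm T}.\tag{S7}$$

By Lemma 1(b) and Condition 1, this matrix has the same range as $B_0$, and its $r$ nonzero eigenvalues are of exact order $\gamma^2$. The Davis–Kahan theorem gives $\|VV^{\rm T}-B_0B_0^+\|\lesssim\tau$. Hence $G(u)=V^{\rm T}B(u)$ has a bounded inverse throughout $I$.

For diagonal $D$, define

$$\mathcal L_uD=B(u)DG(u)^{-1},$$

and let $\mathcal N_u$ be the range of $\mathcal L_u$. Then $\|\mathcal L_uD\|\asymp\|D\|$, so $\mathcal N_u$ has dimension $r$. If $A=\mathcal L_uD$, then

$$AV^{\rm T}B(u)=B(u)D,\qquad V^{\rm T}A=G(u)DG(u)^{-1}.\tag{S8}$$

*Analysis of Step 2.* Let $A$ be constant, and apply (S1) with $X=AV^{\rm T}$, $B=B_0$ and $W=H\Lambda$. On every run $I'$, Lemma 1(b) gives

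$$\|[AV^{\rm T},F]\|_{I'}^2\gtrsim\gamma^2\Big(\sum_{j\ne k}\Theta_{jk}^2+\|R\|^2\Big)\gtrsim\gamma^2\,\mathrm{dist}(A,\mathcal N_{u_0})^2.\tag{S9}$$

The second inequality uses $A=(B_0\Theta+R)G(u_0)^{-1}$. By (S8), the left side vanishes on $\mathcal N_{u_0}$.

Thus $A\mapsto\|[AV^{\rm T},F]\|_I^2$ has null space $\mathcal N_{u_0}$, and its other eigenvalues are $\gtrsim\gamma^2$. By (S6) and the Davis–Kahan theorem, the projections onto $\mathcal E$ and $\mathcal N_{u_0}$ differ by $O(\tau)$. The same holds for every $\mathcal N_u$, since $\mathcal L_u-\mathcal L_{u_0}=O(h)$.

We may therefore write $E_l=\mathcal L_{u_0}D_l+O(\tau)$, where $D_l=\mathrm{diag}(d_{1l},\dots,d_{rl})$. As the $E_l$ are orthonormal, the matrix $(d_{jl})$ and its inverse are bounded. Put $d_{0l}=0$. For $0\le j<k\le r$, the polynomial $\sum_l(d_{jl}-d_{kl})s^{l-1}$ has coefficient norm $\gtrsim1$. By Lagrange interpolation, its modulus is $\gtrsim1$ at all but at most $r-1$ of the integers $1,\dots,r^3$. There are $r(r+1)/2$ pairs, so some $s$ works for all of them.

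By (S8), each candidate $V^{\rm T}\sum_ls^{l-1}E_l$ is similar to $\sum_ls^{l-1}D_l+O(\tau)$. By Gershgorin's theorem, its eigenvalues can be matched to the diagonal entries of $\sum_ls^{l-1}D_l$ within $O(\tau)$. The selected matrix consequently has the form $E=\mathcal L_{u_0}D_E+O(\tau)$, where the entries of $D_E$ are bounded, and are separated from each other and from zero by a positive constant.

*Analysis of Step 3.* Projecting $\mathcal L_uD$ onto $\mathcal E$ defines a linear map between $r$-dimensional spaces. It has a bounded inverse and a bounded $\mathcal C^\beta$-norm in $u\in I$. There is therefore a unique $A^*(u)=\mathcal L_uD(u)$ whose projection onto $\mathcal E$ is $E$. It satisfies $\|A^*\|_\beta\lesssim1$ on $I$, and $D(u)=D_E+O(\tau)$.

Let $A^\circ$ be the Taylor polynomial of $A^*$ of degree $m$ at $u_0$. It obeys the constraint in Step 3, and $|A^\circ-A^*|\lesssim h^\beta$. Put $X^\circ=A^\circ V^{\rm T}$ and $f_j=[X^\circ,P_j]$. By (S8), $[A^*V^{\rm T},P_j]=0$. Hence $|f_j|\lesssim h^\beta$, while $\|f_j\|_\beta\lesssim1$ on $I$. By Lemma 1(c), uniformly on $I$,

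$$[X^\circ,\Gamma_\iota]=\sum_jf_j\lambda_j+[X^\circ,\Omega]+O(h^\beta\gamma+1/T).$$

Lemma 1(a) and $1/T\le x^\beta$ now give $\|H[X^\circ,\Gamma_\iota]\|_I\lesssim h^\beta\gamma+x^\beta\le\eta\gamma$. By (S6) and Lemma 2, every polynomial $X'$ of degree at most $m$ satisfies

$$|q(X^\circ,X')|+|q(X',X^\circ)|\lesssim\eta\gamma^2|X'|.\tag{S10}$$

Let $A$ be a polynomial of degree at most $m$ with values orthogonal to $\mathcal E$. Then $\mathrm{dist}\{A(u),\mathcal N_{u_0}\}\ge\|A(u)\|/2$. Applying (S9) on each run, and then (S6), gives

$$q_V(A)\ge c'\gamma^2\|\bar A\|_I^2-C'\tau\gamma^2|A|^2\gtrsim\gamma^2|A|^2.$$

The minimizer $\hat A$ therefore exists and is unique. Put $\Delta=\hat A-A^\circ$. The normal equations and (S10) give

$$\gamma^2|\Delta|^2\lesssim2q_V(\Delta)=-q(X^\circ,\Delta V^{\rm T})-q(\Delta V^{\rm T},X^\circ)\lesssim\eta\gamma^2|\Delta|.$$

Consequently, $|\hat A-A^*|\lesssim\eta$.

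*Analysis of Steps 4 and 5.* We have $G^{-1}V^{\rm T}\hat AG=D(u)+O(\eta)$. Its eigenvalues are real and simple, their order is constant on $I$, and its eigenvectors are $e_j+O(\eta)$. With suitable scaling, $\hat Ag_j=D_{jj}b_j+O(\eta)$, where $|D_{jj}|\gtrsim1$. Step 4 thus estimates $B$ within $O(\eta)$ on $I$, up to one signed permutation.

Finally, $\|b_j\pm b_k\|\ge\sqrt2/K$ for $j\ne k$. For small $\eta$, every match and every sign in Step 5 is therefore correct, and errors do not accumulate across windows. ∎

*Proof of Theorem 3*(i). The first two terms of (5) are of order $\delta_T$. The last two are of orders

$$\delta_T\{\log T/(T\delta_T^{\nu_1})\}^{1/2},\qquad\delta_T\{M\log T/(T^2\delta_T^{\nu_2})\}^{1/2},\tag{S11}$$

and both are $O(\delta_T)$. Also $hx^{2\beta}\asymp\delta_T^{\nu_1}\ge T^{-1}\log T$, while $x/h\asymp x^{\alpha/\beta}$ decays polynomially. Theorem 2 therefore applies for large $T$. ∎

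*Proof of Corollary 2.* The pair $(x_1,h_1)$ satisfies the hypotheses of Theorem 2, and its $\tau$ is bounded by a negative power of $T$. By (S7), with probability at least $1-1/T$, the matrix $\Psi$ has $r$ eigenvalues of exact order $x_1^{2\alpha}$, and the others are $O(\tau x_1^{2\alpha})$. On this event, $\hat r=r$ and $\hat\alpha=\alpha+O(1/\log T)$. The selected lengths are then within constant factors of the ideal ones. There are only boundedly many such dyadic pairs, and we apply Theorem 2 to each. ∎

### S5. Proof of the lower bound

Take $N=r$; larger dimensions are obtained by appending zeros. The observations are independent Gaussian vectors, and $\Omega=0$. Constants depend only on $(\alpha,\beta,r)$.

*A family of rough variances.* Choose orthonormal $\varphi_1,\dots,\varphi_r\in C_c^\infty(0,1)$ that are orthogonal to the polynomials of degree at most $3m$. Let $\varphi_{j,J}$ be $\varphi_j$ transported affinely to $J$, with unchanged height. For a large power of two $L$ and arbitrary signs $s_J$, put

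$$\lambda_j=1+\sum_{l\ge1}\ \sum_{|J|=L^{-l}}s_J|J|^\alpha\varphi_{j,J},\tag{S12}$$

where the inner sum runs over dyadic intervals. For large $L$, these functions and their partial sums lie in $[1/2,3/2]$.

For $0<y\le1$, the constant and the terms with $|J|>y$ have total $\mathcal C^\beta$-norm $O(y^{\alpha-\beta})$. The remaining terms have total uniform norm $O(y^\alpha)$. Hence, for every interval $J$ and every $f\in\mathcal C^\beta$,

$$\mathrm{osc}(f\lambda_j;J)\lesssim\|f\|_\beta|J|^\alpha.\tag{S13}$$

Let $J$ be dyadic of length $y=L^{-l}$. Bounding the coarser levels by Taylor's theorem and the finer levels uniformly, we find

$$\langle\lambda_j,\varphi_{i,J}\rangle_J=y^\alpha\{s_J1(i=j)+O(L^{\alpha-\beta}+L^{-\alpha})\},$$

with a constant independent of large $L$. Fix $L$ so that the error matrix has operator norm at most $1/2$. By Bessel's inequality, for every unit vector $a$, the $\|\cdot\|_J$-distance from $a^{\rm T}\lambda$ to the polynomials of degree at most $3m$ is at least $y^\alpha/2$. Every dyadic interval $J'$ contains such a $J$ with $|J|\ge|J'|/L$. Therefore

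$$\|(1-\mathcal P_{|J'|})a^{\rm T}\lambda\|_{J'}\gtrsim|J'|^\alpha.\tag{S14}$$

*The hypotheses.* Let $c_0\in(0,1)$ be chosen later. Let $x$ be the largest number of the form $L^{-l}$ with $\delta:=x^{\beta-\alpha}\le c_0\delta_T$. Choose a dyadic $h\in[\delta^{1/\beta},2\delta^{1/\beta})$, and put $\gamma=x^\alpha$.

In (S12), set $s_J=1$ when $|J|>x$. Give the cells of length $x$ independent uniform signs, and let every smaller interval inherit the sign of its cell. Then

$$\lambda_j=\mu_j+sw_j,\qquad\|\mu_j\|_\beta\lesssim1/\delta,\qquad\sup|w_j|\lesssim\gamma,$$

where $\mu_j$ and $w_j$ are deterministic, and $s(u)$ is the sign of the cell containing $u$.

For $\theta\in\{0,1\}^{1/h}$, indexed by the windows, define

$$g=\delta\sum_I\theta_I\varphi_{1,I},\qquad a_1=g\mu_2,\qquad a_2=-g\mu_1.$$

Apply (S2) with $B=\mathrm I$ to obtain $B_\theta$ and $\tilde\Lambda$. The loadings $B_\theta$ do not depend on the signs.

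To check membership of $\mathcal M$, we use the product inequality

$$\|ff'\|_\beta\lesssim\sup|f|\,\|f'\|_\beta+\sup|f'|\,\|f\|_\beta$$

(Hörmander, 1976, Theorem A.7). Since $\sup|g|\lesssim\delta$ and $\|g\|_\beta\lesssim1$, it gives $\|a_i\|_\beta\lesssim1$ and $\|a_i^2\|_\beta\lesssim\delta$. Hence $\|B_\theta\|_\beta\lesssim1$ and $B_\theta=\mathrm I+O(\delta)$.

Moreover, $\tilde\lambda_j-\lambda_j$ is a combination of $\lambda_1$ and $\lambda_2$ whose coefficients have $\mathcal C^\beta$-norm $O(\delta)$. By (S13), $\mathrm{osc}(\tilde\lambda_j-\lambda_j;J)\lesssim\delta|J|^\alpha$. With (S13) and (S14), this verifies Condition 2 for large $T$. The covariances are bounded, so Condition 1 also holds. All these models thus belong to $\mathcal M$ when $K\ge K_0$. Finally,

$$d(B_\theta,B_{\theta'})\gtrsim\delta\qquad(\theta\ne\theta').\tag{S15}$$

*Information in one cell.* The smooth parts of the variances cancel in (S3), because

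$$a_1\lambda_1+a_2\lambda_2=sg(\mu_2w_1-\mu_1w_2).$$

On a cell of the window $I$, the covariance function is therefore

$$\mathrm{diag}(\mu_j)+s(W+\theta_I\Delta),\qquad\sup\|W\|\lesssim\gamma,\qquad\sup\|\Delta\|\lesssim\delta\gamma,$$

where $W$ and $\Delta$ depend on neither $s$ nor $\theta$. The cell contains $n\asymp Tx$ observations.

Replace $\theta_I$ by $v\in[0,1]$. Let $l^\pm$ be the loglikelihoods of the cell for $s=\pm1$, and let $p_v=(e^{l^+}+e^{l^-})/2$. With dots denoting derivatives in $v$, the score of $p_v$ is

$$\tfrac12(\dot l^++\dot l^-)+\tfrac12\tanh\{(l^+-l^-)/2\}\,(\dot l^+-\dot l^-).\tag{S16}$$

Writing $\Gamma^\pm_t$ for the two covariances at time $t$, we have

$$\dot l^\pm=\pm\tfrac12\sum_t\mathrm{tr}\{(\Gamma_t^\pm)^{-1}\Delta(t/T)(\Gamma_t^\pm)^{-1}(Y_tY_t^{\rm T}-\Gamma_t^\pm)\}.$$

The $\Gamma^\pm_t$ have bounded inverses and differ by $O(\gamma)$. Under either sign, each quantity in the following table is a sum of $n$ independent quadratic polynomials in Gaussian vectors. The last column assumes $n\gamma^2\le1$.

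| Quantity | Coefficients of a summand | Mean of a summand | $L^4$-norm of the sum |
|---|---|---|---|
| $l^+-l^-$ | $O(\gamma)$ | $O(\gamma^2)$ | $O(n^{1/2}\gamma)$ |
| $\dot l^\pm$ | $O(\delta\gamma)$ | $O(\delta\gamma^2)$ | $O(\delta n^{1/2}\gamma)$ |
| $\dot l^++\dot l^-$ | $O(\delta\gamma^2)$ | $O(\delta\gamma^2)$ | $O(\delta n\gamma^2)$ |

The mean in the first row is, up to sign, a Kullback–Leibler divergence. By (S16), $|\tanh y|\le|y|$ and Hölder's inequality, the Fisher information of $p_v$ is $O(\delta^2n^2\gamma^4)$ when $n\gamma^2\le1$. By convexity of Fisher information, it is always $O(\delta^2n\gamma^2)$. Integrating in $v$ gives

$$\int(p_1^{1/2}-p_0^{1/2})^2\lesssim\delta^2\min(n\gamma^2,n^2\gamma^4).\tag{S17}$$

*Conclusion.* Summed over the $h/x$ cells of a window, the bound (S17) is of order

$$\min(T\delta^{\nu_1},T^2\delta^{\nu_2})\le c_0^2\log T.$$

Each cell contributes $O\{(x/h)\log T\}=o(1)$. The cells remain independent after averaging over the signs. Hence the Hellinger affinity between the two laws of a window is at least $T^{-Cc_0^2}$, where $C$ does not depend on $c_0$. The Bayes error for $\theta_I$ is at least one quarter of the squared affinity.

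Give $\theta$ the uniform prior. The windows are independent, so the largest possible probability of recovering all of $\theta$ is at most

$$(1-T^{-2Cc_0^2}/4)^{1/h}.$$

Since $1/h$ grows at least as fast as a fixed positive power of $T$, this tends to zero when $c_0$ is small. By (S15), an estimator whose error is below a small multiple of $\delta$ would recover $\theta$. As $\delta\asymp\delta_T$, Theorem 3(ii) follows. ∎

### S6. Proof of Proposition 1

We first localize. Stop $\lambda$ when $\|\mu\|$ or $\|\sigma\|$ becomes large, or when a $2\times2$ principal submatrix of $\sigma\sigma^{\rm T}$ has a small eigenvalue. Continue it afterwards as a standard Brownian motion. The modified process agrees with $\lambda$ with probability arbitrarily close to one. We may therefore assume deterministic bounds on these quantities.

For a cell $J$ of length $x$ with left endpoint $u_J$, put

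$$O_J=x^{-1}\sup_J\|\lambda-\lambda(u_J)\|^2,\qquad\zeta_J=x^{-3/2}\int_J\lambda\,\varphi_{1,J},$$

with $\varphi_1$ as in § S5. Then

$$\mathrm{osc}(\lambda_j;J)^2\le xO_J,\qquad\|\zeta_J\|^2\le O_J,\qquad\|(1-\mathcal P_x)a^{\rm T}\lambda\|_J^2\ge x(a^{\rm T}\zeta_J)^2.$$

By the exponential maximal inequality for continuous martingales, $O_J$ is uniformly subexponential conditionally on the past at $u_J$.

Let $\bar\varphi(v)=\int_0^v\varphi_1$, which vanishes at $0$ and $1$. Integration by parts gives

$$\zeta_J=-x^{-1/2}\int_J\bar\varphi\{(u-u_J)/x\}\,d\lambda(u).$$

The drift contributes $O(x^{1/2})$. By the Itô isometry, for small $x$, the conditional mean of $(a^{\rm T}\zeta_J)^2$ is at least a constant $2c_1>0$, for all unit $a$ with at most two nonzero entries.

Consider a run of $k$ cells, and the averages over it of $O_J$ and of the entries of $\zeta_J\zeta_J^{\rm T}$. By Bernstein's inequality for martingales, all of these are within $c_1/2$ of the averages of their conditional means, except with probability $O(e^{-ck})$. On that event, both parts of Condition 2 hold on the run with fixed constants. There are at most $x^{-2}$ runs at scale $x$, and

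$$\sum_{x\text{ dyadic}}x^{-2}\exp\{-c\log^2(1/x)\}<\infty.$$

The Borel–Cantelli lemma proves the first assertion.

Conditionally on the original path $\lambda$, the model now belongs to $\mathcal M$ for some finite $K$, and eventually $M\ge M_0$. Since $1/2<2\beta^2/(2\beta+1)$, we have $\nu_2<2\nu_1$. The second quantity in (S11) is therefore $o(\delta_T)$ even when $M\asymp\log T$. Theorem 2 gives the rate $\delta_T=(T^{-1}\log T)^{1/\nu_1}$ conditionally on almost every path. Dominated convergence gives the unconditional statement. ∎
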